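\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{tcolorbox}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HSP}{\mathsf{HSP}}
\newcommand{\GSP}{\mathsf{GSP}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\DeclareMathOperator{\Nor}{Nor}
\DeclareMathOperator{\Alt}{Alt}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}

\title{Deterministic query complexity of the\\ non-Abelian hidden subgroup problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

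\begin{document}
\maketitle

\begin{abstract}
Classical algorithms for the hidden subgroup problem ($\HSP$) use the birthday paradox, which reveals an element of a hidden subgroup of index $N$ after about $\sqrt N$ random examples. Over Abelian groups, deterministic queries are known to do the same. Whether this extends to non-Abelian groups was left open by Nayak and by Ye and Li. We prove the following bounds, which count queries and not running time.
\begin{enumerate}
\item[i)] Over every finite group, a deterministic algorithm with no prior information identifies a hidden subgroup of index $N\ge2$ and composition length $\ell$ with $O(\ell+\sqrt{N\ell}+\sqrt N\log N)$ queries. Over solvable groups the last term is only $\sqrt N$. In the worst case this is optimal among solvable groups, and among all finite groups when $\ell\ge\log^2N$.
\item[ii)] For every solvable group and every set $\cH$ of candidate subgroups, if $\sS$ uniform examples identify the hidden subgroup with bounded error, then $O(\sS+\log^2|\cH|)$ deterministic queries identify it with certainty. Other finite groups need at most $O(\sqrt N\log N)$ further queries, where $N$ bounds the indices of the candidates.
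\item[iii)] Triviality of the hidden subgroup can be decided deterministically with $O(\sqrt N\log N)$ queries over every finite group, and with $O(\sqrt N)$ queries when all composition factors are cyclic or alternating.
\end{enumerate}
We also show that composition length cannot be replaced by rank in general. This gives a counterexample to an earlier upper bound on the sample complexity of $\HSP$.
\end{abstract}

\section{Introduction}

\subsection{Background}

\textbf{Hidden subgroup problem.} A function on a group $G$ hides a subgroup $H$ if its level sets are the left cosets of $H$. Recovering $H$ is the task behind the algorithms of Simon \cite{Simon} and Shor \cite{Shor}. A quantum computer can do it over every finite group with polylogarithmically many queries in $|G|$ \cite{EHK,HKK}. To measure this advantage one needs the classical cost, whose main parameter is the index $N=[G:H]$.

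\medskip\noindent
\textbf{Sample and query complexity.} A passive learner receives uniform examples $(x,f(x))$, while an active learner chooses the points $x$. Ye and Li \cite{YLsample} studied passive learners for an arbitrary set $\cH$ of candidate subgroups. When all candidates have index $N$, their lower bound is
\begin{equation}\label{eq:YL}
\Omega\left(\max\left\{\frac{\log|\cH|}{\log N},\ \sqrt{N\frac{\log|\cH|}{\log N}}\right\}\right).
\end{equation}
They also stated the upper bound $O(\max\{r,\sqrt{Nr}\})$ for candidates generated by $r$ elements. In generalized Simon's problem ($\GSP$), the candidates are the subgroups of rank $k$ in $\mathbb Z_p^n$, and the sample complexity is $\Theta(k+\sqrt{Nk})$. The same number of deterministic queries suffices for $\GSP$ \cite{YHLW}. Canonne, Chen and Mestre \cite{CCM} recently showed that randomized adaptive queries do no better.

\medskip\noindent
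\textbf{Deterministic algorithms for the hidden subgroup problem.} Nayak \cite{Nayak} gave a deterministic algorithm with $O(\sqrt{|G|\log|G|})$ queries for every finite group. He asked whether the birthday bound $O(\sqrt N)$ can be reached deterministically. For Abelian groups, Ye and Li \cite{YLdet} reached it in the decision version, and identified a nontrivial $H$ with $O(\log|H|+\sqrt{N\log|H|})$ queries. They posed the non-Abelian case as an open problem.

A revision of \cite{Nayak} treats some non-Abelian instances. If $G$ has a subgroup of order between $N$ and $O(N)$, the decision version takes $O(\sqrt{N\log N})$ queries. If $G$ is a bicrossed product of $H$ and another subgroup, identification takes $O(\log|H|\sqrt{N\log N})$ queries. Two obstacles are pointed out there. A group need not have subgroups of the required order, and one cannot factor out the known part of $H$ when it is not normal.

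\medskip\noindent
\textbf{Motivation.} We address two questions. (i) Is the complexity of $\GSP$ an upper bound for deterministic algorithms over all finite groups? (ii) For a given candidate set, can deterministic queries match uniform examples? Randomized queries match them trivially. A deterministic algorithm, however, must force enough collisions for all candidates at once. A union bound does this with $O(\sqrt{N\log|\cH|}+\log|\cH|)$ queries (Claim~\ref{cl:separate}), which loses a factor of at least $\sqrt{\log N}$ already for $\GSP$.

\subsection{Problem statement and our results}

\begin{definition}[$\HSP$]\
\begin{tcolorbox}
\textbf{Given:} A finite group $G$, a set $\cH$ of its subgroups, and access to a function $f$ from $G$ to a finite set.

\smallskip
\textbf{Promise:} For some $H\in\cH$, the equality $f(x)=f(y)$ holds exactly when $x^{-1}y\in H$.

\smallskip
\textbf{Problem:} Output $H$. In the decision version, decide whether $H$ is trivial.
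\end{tcolorbox}
\end{definition}

When $\cH$ is not mentioned, it consists of all subgroups of $G$. Let $\sD(G,\cH)$ be the worst-case number of queries of the best deterministic identification algorithm. Let $\sS(G,\cH)$ be the least number of uniform examples from which $H$ can be identified with probability at least $2/3$, for every admissible $f$. Computation between queries is free. All implied constants are absolute, and logarithms are binary.

Let $\ell$ be the composition length of $H$, so that $\ell\le\log|H|$. Put
\[
\lambda=\begin{cases}1,&\text{if $G$ is solvable},\\[2pt]
\sqrt{\log(2N)\cdot\log(2\min\{N,|H|\})},&\text{otherwise.}\end{cases}
\]
Thus $1\le\lambda\le\log(2N)$. Our main theorem applies to every finite group.

\begin{theorem}\label{thm:main}
For every finite group $G$ there is a deterministic algorithm which, with no prior information about $H$, identifies $H$ with
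\[
O\bigl(\ell+\sqrt{N\ell}+\lambda\sqrt N\bigr)
\]
queries.
\end{theorem}

In $\GSP$ we have $\ell=k$. Hence, as a function of $N$ and $\ell$, the bound is optimal among solvable groups, and it is optimal among all finite groups when $\ell\ge\log^2N$. The second theorem compares the two learning models on each candidate set separately.

\begin{theorem}\label{thm:derand}
Let $\cH$ be a set of at least two subgroups of a finite group $G$. If $G$ is solvable, then
\[
\sD(G,\cH)=O\bigl(\sS(G,\cH)+\log^2|\cH|\bigr).
\]
For arbitrary $G$ the same holds with an additional term $O(\sqrt{N_*}\log(2N_*))$. Here $N_*$ is the second largest index of a member of $\cH$, counted with multiplicity.
\end{theorem}

Since $\log|\cH|\le\log^2|G|$, the term $\log^2|\cH|$ is polylogarithmic in $|G|$. The proof shows that, up to these additive terms and $O(\sqrt N)$, the expression \eqref{eq:YL} is an \emph{upper} bound for deterministic queries.

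\begin{theorem}\label{thm:decision}
For every finite group $G$, a deterministic algorithm solves the decision version with $O(\lambda\sqrt N)$ queries. If every composition factor of $G$ is cyclic or alternating, then $O(\sqrt N)$ queries suffice.
\end{theorem}

This answers the decision form of Nayak's question for all solvable groups and all symmetric groups. For the remaining groups it does so up to a logarithmic factor. Our last two results concern the rank bound of \cite{YLsample}.

\begin{corollary}\label{cor:rank}
Let $G$ be solvable, and let every member of $\cH$ have index at most $N$ and rank at most $r\ge1$. Then $\sD(G,\cH)=O(\sqrt{Nr}+r^2\log^2(2N))$. This is $O(\sqrt{Nr})$ when $r\le N^{1/4}$.
\end{corollary}

\begin{proposition}\label{prop:counter}
For every $r\ge2$ and all sufficiently large $N$, there is an instance of $\HSP$ whose candidates have index $N$ and rank at most $r$, and which needs $\Omega(rN)$ randomized queries, hence $\Omega(rN)$ uniform examples.
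\end{proposition}

So the general upper bound stated in \cite{YLsample} needs a hypothesis on the group. The result on $\GSP$ in that paper is not affected. Table~\ref{tab} compares the deterministic bounds.

\begin{table}[H]
\centering\small
\caption{Deterministic upper bounds for a nontrivial proper hidden subgroup.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Groups & Decision & Identification\\\hline
Abelian \cite{YLdet} & $O(\sqrt N)$ & $O(\log|H|+\sqrt{N\log|H|})$\\\hline
Special instances \cite{Nayak} & $O(\sqrt{N\log N})$ & $O(\log|H|\sqrt{N\log N})$\\\hline
All finite \cite{Nayak} & $O(\sqrt{|G|\log|G|})$ & $O(\sqrt{|G|\log|G|})$\\\hline
Solvable (this paper) & $O(\sqrt N)$ & $O(\ell+\sqrt{N\ell})$\\\hline
All finite (this paper) & $O(\sqrt N\log N)$ & $O(\ell+\sqrt{N\ell}+\sqrt N\log N)$\\\hline
\end{tabular}
\end{table}

Like the Abelian algorithm of \cite{YLdet}, ours climbs a chain of subgroups and reuses a table for unbalanced baby-step giant-step search \cite{Shanks}. Two further ideas handle non-Abelian groups. First, the search can be confined to a normalizer, where the known part of $H$ can be factored out, and one table stays valid until the index grows. Second, the growth of the index at a non-Abelian simple factor leaves only $N^{O(\log N)}$ possibilities, which we prove by counting representations.

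\subsection{Organization}
Section~\ref{sec:pre} collects notation and quoted results. Section~\ref{sec:general} proves Theorem~\ref{thm:main} and the lower bound behind its optimality. Section~\ref{sec:app} adapts the algorithm to prove the other results. Section~\ref{sec:con} states what remains open.

\section{Preliminary}\label{sec:pre}

We write $\Nor_K(L)$ for the normalizer of $L$ in $K$, and $\Alt(m)$ and $\Sym(m)$ for the alternating and symmetric groups. The \emph{rank} of a group is its least number of generators. Let $R_d(E)$ be the number of irreducible complex representations of $E$ of dimension at most $d$, up to isomorphism. To \emph{test} $g$ means to compare $f(g)$ with $f(1)$, which tells whether $g\in H$.

We use the following known results. The first four depend on the classification of finite simple groups.
\begin{enumerate}
\item[(F1)] A finite group $W$ of composite order has a proper subgroup of order at least $\sqrt{|W|}$ \cite{Lev}.
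\item[(F2)] Every finite simple group has rank at most $2$ \cite{AG}.
\item[(F3)] The sum $\sum_\chi\chi(1)^{-2}$ over the irreducible characters of a non-Abelian finite simple group $T$ is bounded by an absolute constant \cite{LS}. In particular, $R_d(T)=O(d^2)$.
\item[(F4)] If a non-Abelian simple group $T$ is not alternating and has a primitive action of degree $n\ge2$, then $\log|T|=O(\log^2n)$ \cite{Maroti}.
\item[(F5)] Every subgroup of $\Sym(m)$ has rank less than $m$ \cite{Jerrum}. For $m\ge10$, a proper subgroup of $\Alt(m)$ of index less than $\binom m2$ is a point stabilizer \cite[Theorem 5.2A]{DM}.
\end{enumerate}

The next lemma is due to Kozma and Lev \cite{KL}, up to the constants.

\begin{lemma}\label{lem:pair}
Let $W$ be a finite group and let $1\le a\le|W|$ be real. There are $A,B\subseteq W$ with $W=B^{-1}A$, $|A|\le2a$ and $|B|\le2|W|/a$.
\end{lemma}

\begin{proof}
Taking inverses exchanges the roles of $A$ and $B$, so assume $a\le\sqrt{|W|}$. If $W=\langle z\rangle$ is cyclic, take $A=\{z^i:0\le i<\lceil a\rceil\}$ and $B=\{z^{-j\lceil a\rceil}:0\le j<\lceil|W|/a\rceil\}$. Otherwise (F1) gives a proper subgroup $U$ of order at least $a$. By induction $U=B_0^{-1}A$ with $|A|\le2a$ and $|B_0|\le2|U|/a$. Put $B^{-1}=CB_0^{-1}$, where $C$ is a left transversal of $U$.
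\end{proof}

Querying $A\cup B$ with $W=G$ and $a=\sqrt{|G|}$ already identifies $H$ with $O(\sqrt{|G|})$ queries. Our task is to replace the order by the index.

\section{General Bounds for $\HSP$}\label{sec:general}

\subsection{Lower bound}

The following bound is known even for randomized algorithms \cite{CCM}. We include a short proof of the deterministic case.

\begin{proposition}
Let $G=\mathbb Z_p^n$, let $\cH$ consist of its subgroups of rank $k$, where $1\le k<n$, and put $N=p^{n-k}$. Then $\sD(G,\cH)\ge\max\{k,\sqrt{Nk/e}\}$.
\end{proposition}

\begin{proof}
We have $|\cH|\ge N^k$. Run an algorithm with $q$ queries, and label the cosets $1,2,\dots$ in the order in which it meets them. Different subgroups give different answer sequences, so $N^q\ge N^k$ and $q\ge k$.

Call a query informative if it repeats an earlier label and this does not follow linearly from the previous collisions. Each informative query enlarges the known subspace of $H$, so there are at most $k$ of them. Record the time of each, together with the first time its label appeared. These pairs determine all the answers. Hence $N^k\le\sum_{j\le k}\binom{q^2}{j}\le(eq^2/k)^k$.
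\end{proof}

\subsection{Upper bound}

We now prove Theorem~\ref{thm:main}. Fix a composition series $1=G_0\lhd G_1\lhd\dots\lhd G_n=G$, and put
\[
T_i=G_{i+1}/G_i,\qquad H_i=H\cap G_i,\qquad N_i=[G_i:H_i],
\]
\[
M_i=\Nor_{G_i}(H_i),\qquad E_i=\Nor_{G_{i+1}}(H_i).
\]
Step $i$ of the algorithm computes $H_{i+1}$ from $H_i$. Since $G_i\lhd G_{i+1}$, we have
\begin{equation}\label{eq:index}
H_{i+1}\le E_i,\qquad N_{i+1}/N_i=[G_{i+1}:G_iH_{i+1}].
\end{equation}
Call step $i$ \emph{covered} if $G_iH_{i+1}=G_{i+1}$, and a \emph{jump} otherwise. A covered step leaves the index unchanged, and a jump at least doubles it. A \emph{phase} is a maximal run of steps with the same value of $N_i$. Only the last step of a phase can be a jump.

Suppose that $L\unlhd M\le G$ are known and $L\le H$. A \emph{lookup} of $g\in G$ with respect to $(L,M)$ returns an element of $H\cap Mg$, or reports that there is none. Lemma~\ref{lem:lookup} below implements lookups, and Lemma~\ref{lem:jump} computes $H_{i+1}$ at a jump with $T_i$ non-Abelian.

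\begin{algorithm}[H]
\caption{Deterministic identification of the hidden subgroup}\label{alg}
Set $H_0=1$ and $s=0$. For $i=0,\dots,n-1$ do the following, and then return $H_n$.
\begin{enumerate}
\item If $G_iE_i=G_{i+1}$, choose at most two elements of $E_i$ whose images generate $T_i$, using (F2). Look them up with respect to $(H_s,M_s)$.
\item If these lookups were made and all succeeded, let $H_{i+1}$ be generated by $H_i$ and the elements found.
\item Otherwise, put $H_{i+1}=H_i$ if $T_i$ is Abelian, and compute $H_{i+1}$ by Lemma~\ref{lem:jump} if it is not. In both cases set $s=i+1$.
\end{enumerate}
\end{algorithm}

\subsubsection{Correctness Analysis}

The lookups use the normalizer from the beginning of the phase, although the current subgroup $H_i$ may be much larger than $H_s$. The next lemma shows that nothing is missed.

\begin{lemma}\label{lem:phase}
Let $s\le i$ with $N_s=N_i$, and let $g\in E_i$. If $H$ meets $G_ig$, then $H$ meets $M_sg$.
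\end{lemma}

\begin{proof}
Every step $j$ with $s\le j<i$ is covered. Thus any $x\in M_{j+1}$ can be written as $x=yh$ with $y\in G_j$ and $h\in H_{j+1}$. The element $y=xh^{-1}$ normalizes both $H_{j+1}$ and $G_j$, so it normalizes their intersection $H_j$. Hence $y\in M_j$. This gives $M_{j+1}H\subseteq M_jH$, and so $M_iH\subseteq M_sH$.

Now let $h=xg\in H$ with $x\in G_i$. Then $h\in H_{i+1}\le E_i$, so $x\in E_i\cap G_i=M_i$. Therefore $g=x^{-1}h\in M_iH\subseteq M_sH$, which says that $H$ meets $M_sg$.
\end{proof}

Assume inductively that $H_i$ is correct and that $s$ is the first step of the current phase. If step $i$ is covered, then $G_iE_i=G_{i+1}$ by \eqref{eq:index}, and $H$ meets every coset of $G_i$ in $G_{i+1}$. By Lemma~\ref{lem:phase}, the lookups succeed.

Conversely, suppose that they succeed. Since $M_s\le G_i$, the elements found lie in $H_{i+1}$ and their images generate $T_i$. So the step is covered. Together with the kernel $H_i$ of the map $H_{i+1}\to T_i$, these elements generate $H_{i+1}$.

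Line 3 is therefore reached exactly at the jumps. If $T_i$ is Abelian, it has prime order, so the image of $H_{i+1}$ in it is trivial and $H_{i+1}=H_i$. The other case is Lemma~\ref{lem:jump}.

\subsubsection{Complexity Analysis}

\begin{lemma}\label{lem:lookup}
Let $w=[M:L]$. Any $t$ lookups with respect to $(L,M)$ can be made with $O(\sqrt{wt}+t)$ queries in total, even if they arrive one at a time and $t$ is not known.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:pair} to the group $M/L$, and lift the two sets to $A,B\subseteq M$. Then $M=B^{-1}AL$. Query $A$ once. To look up $g$, query $Bg$. If $f(x)=f(yg)$ with $x\in A$ and $y\in B$, then $x^{-1}yg\in H\cap Mg$. Conversely, if $H$ meets $Mg$, then $g\in MH=B^{-1}AH$, so such an equality occurs.

For the lookups numbered $2^j,\dots,2^{j+1}-1$, use the parameter $a=\min\{w,\sqrt{w2^j}\}$. They cost at most $2a+2^j\cdot2w/a=O(\sqrt{w2^j}+2^j)$ queries together. Sum over $2^j\le t$.
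\end{proof}

Let $n_j$ be the value of $N_i$ in phase $j$, and let $c_j$ be the number of covered steps in that phase. The phase makes at most $2(c_j+1)$ lookups. All use one pair $(H_s,M_s)$, and $[M_s:H_s]\le n_j$. So the lookups cost
\begin{equation}\label{eq:phases}
O\Bigl(\sum_j\bigl(\sqrt{n_j(c_j+1)}+c_j+1\bigr)\Bigr).
\end{equation}
The $H_i$ form a subnormal series of $H$ which grows at every covered step, so $\sum_jc_j\le\ell$. Also $2n_j\le n_{j+1}\le N$, so $\sum_j\sqrt{n_j}=O(\sqrt N)$. Thus \eqref{eq:phases} is $O(\ell+\sqrt{N\ell}+\sqrt N)$. This proves the theorem for solvable groups.

In general, the values $N_{i+1}$ at successive jumps at least double. By the next lemma, the non-Abelian jumps then cost $O(\lambda\sqrt N)$ in total. Its proof completes the proof of Theorem~\ref{thm:main}.

\subsubsection{Non-Abelian jumps}

\begin{lemma}\label{lem:jump}
Suppose that $H_i$ is known, step $i$ is known to be a jump, and $T=T_i$ is non-Abelian. Then $H_{i+1}$ can be found deterministically with $O(\lambda\sqrt{N_{i+1}})$ queries.
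\end{lemma}

\begin{proof}
Put $E=E_i/H_i$ and $W=M_i/H_i$. Then $W\unlhd E$, and we identify $E/W$ with the subgroup $G_iE_i/G_i$ of $T$. The function $f$ induces a function on $E$ hiding $K=H_{i+1}/H_i$.

Call $J\le E$ \emph{admissible} if $J\cap W=1$ and $JW/W\ne T$. For such $J$ put
\[
\sigma(J)=|W|\cdot[T:JW/W]=|W||T|/|J|.
\]
The numbers $|W|$, $[T:E/W]$, $[T:JW/W]$ and $[E:J]$ are all at most $\sigma(J)$. The subgroup $K$ is admissible. Write $\sigma=\sigma(K)$. Since $|W|\le N_i$, equation \eqref{eq:index} gives $2\le\sigma\le N_{i+1}$.

For $d=2,4,8,\dots$, let $\cK_d$ be the set of admissible $J$ with $d/2<\sigma(J)\le d$. If $\cK_d$ is not empty, query the set that Claim~\ref{cl:separate} provides for it. At most one $J\in\cK_d$ agrees with the observed equalities and inequalities. If there is one, test a smallest generating set of $J$, and output $J$ if all tests are positive. Otherwise go to the next $d$.

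Suppose that round $d$ is reached and $\sigma>d/2$, as is the case for $d=2$. If $\sigma\le d$, then $K\in\cK_d$ and the round outputs $K$. If $\sigma>d$, then every $J\in\cK_d$ has larger order than $K$, so nothing is output. Hence the procedure is correct, and it only uses values $d<2\sigma$.

We bound the cost of a round. By Claims~\ref{cl:count} and~\ref{cl:reps}, $\log|\cK_d|=O(\log^2d)$. Each $J\in\cK_d$ has order less than $2|H|\sigma/d$, so Claim~\ref{cl:count} also gives $\log|\cK_d|=O(\log d\cdot\log(4|H|\sigma/d))$. Since $d<2N$, the two bounds together imply
\[
\log(2|\cK_d|)=O\bigl(\lambda^2(1+\log(2\sigma/d))\bigr).
\]
Moreover, $J$ is isomorphic to a proper subgroup of $T$ of index at most $d$. By Claim~\ref{cl:gen}, the tests cost $O(\sqrt d)$. As $\log^2d=O(\sqrt d)$, the whole round costs $O\bigl(\lambda\sqrt{d(1+\log(2\sigma/d))}\bigr)$. The sum over the powers of two $d<2\sigma$ is $O(\lambda\sqrt\sigma)$.
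\end{proof}

\begin{claim}\label{cl:separate}
Let $\cK$ be a nonempty set of subgroups of index at most $d$ in a finite group $E$, and put $b=\log(2|\cK|)$. There is a set of $O(\sqrt{db}+b)$ elements of $E$ on which distinct members of $\cK$ induce distinct partitions into left cosets.
\end{claim}

\begin{proof}
Put $u=\lceil2b\rceil$ and $t=\lceil\max\{2u,4\sqrt{du}\}\rceil$, and draw $2t$ independent uniform elements. Fix distinct $J,J'\in\cK$, named so that $J\not\le J'$. Call a draw a \emph{repeat} if its $J$-coset was hit before.

If the first $t$ draws contain fewer than $u$ repeats, they hit at least $t/2$ cosets. The number of later draws in these cosets is then binomial with mean at least $t^2/(2d)\ge8u$. By Chernoff's bound, there are fewer than $u$ repeats in all with probability at most $e^{-u}$.

Condition on the sequence of $J$-cosets and on the first draw in each coset. For a repeat $y$, let $x$ be the first draw in its coset. The elements $x^{-1}y$ are independent and uniform in $J$. Each lies outside $J'$ with probability at least $1/2$, and then the two partitions differ. So they agree with probability at most $e^{-u}+2^{-u}<|\cK|^{-2}$. A union bound finishes the proof.
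\end{proof}

\begin{claim}\label{cl:count}
Let $E$ be a finite group, let $d\ge2$, and put $k=\lceil\log(2d)\rceil$. Then $E$ has at most $2(d\,R_d(E))^k$ subgroups of index at most $d$. At most $2d^{\lceil4\log m\rceil}$ of them have order at most $m$, for any $m\ge1$.
\end{claim}

\begin{proof}
Let $[E:J]\le d$. Then $J$ is the stabilizer of a vector in the permutation module $\mathbb C[E/J]$. Decompose the module into irreducibles. Then $J$ is the intersection of the stabilizers of the components of this vector. Select components one by one so that the intersection strictly decreases. At most $\log d$ are needed. Hence $J$ is the stabilizer of a vector in a representation $V$ of dimension at most $d$ which is a sum of at most $k$ nontrivial irreducibles. In particular, $J$ is the pointwise stabilizer of its fixed space $V^J$. There are at most $R_d(E)^k$ such $V$ up to isomorphism. Fix one, with a unitary action $\rho$.

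Let $U$ be a subspace orthogonal to $V^J$, with orthogonal projector $\Pi$. For $h\in J$, let $U_h$ be the subspace of $U$ fixed by $h$. Using an orthonormal basis of $U$ that extends one of $U_h$, we get
\[
\operatorname{Re}\tr(\Pi\rho(h))\ge2\dim U_h-\dim U.
\]
The average of $\rho(h)$ over $J$ is the projector onto $V^J$, so the left side has average $0$. Thus the average of $\dim U_h$ is at most $\frac12\dim U$.

Start from $U=(V^J)^\perp$ and apply this to $k$ independent uniform elements of $J$. The expected remaining dimension is at most $d2^{-k}\le1/2$. So with probability at least $1/2$, the common fixed space of these elements is exactly $V^J$, and the tuple determines $J$. Each $J$ belonging to $V$ is therefore determined by at least $|J|^k/2\ge|E|^k/(2d^k)$ tuples in $E^k$. There are at most $2d^k$ such $J$, which proves the first bound.

For the second, a uniform element of $J$ lies outside a given proper subgroup with probability at least $1/2$, and then it at least doubles that subgroup. So the expected number of draws needed to generate $J$ is at most $2\log m$. By Markov's inequality, at least half of the tuples of length $\lceil4\log m\rceil$ in $J$ generate $J$. Count tuples as before.
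\end{proof}

\begin{claim}\label{cl:reps}
Suppose that $W\unlhd E$, that $|W|\le d$, and that $Q=E/W$ has index at most $d$ in a non-Abelian finite simple group $T$. Then $R_d(E)=O(d^{13})$.
\end{claim}

\begin{proof}
By Frobenius reciprocity, an irreducible representation of $Q$ of dimension at most $d^2$ occurs in the restriction of an irreducible representation of $T$ of dimension at most $d^3$ (compare \cite{LM}). By (F3), $R_{d^2}(Q)\le d^3R_{d^3}(T)=O(d^9)$.

The group $W$ has at most $d$ irreducible representations $\tau$. For each $\tau$ fix, if possible, an irreducible representation $\pi_\tau$ of $E$ of dimension at most $d$ whose restriction contains $\tau$. Let $\pi$ be any other such representation. The $W$-fixed vectors of $\pi\otimes\pi_\tau^*$ form a nonzero representation of $Q$. Let $\psi$ be an irreducible constituent of it. Then $\dim\psi\le d^2$, and $\pi$ is one of the at most $d^3$ constituents of $\psi\otimes\pi_\tau$. Hence $R_d(E)\le d\cdot R_{d^2}(Q)\cdot d^3$.
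\end{proof}

\begin{claim}\label{cl:gen}
A proper subgroup of index at most $d$ in a non-Abelian finite simple group $T$ has rank $O(\sqrt d)$.
\end{claim}

\begin{proof}
The group $T$ has a primitive action of degree at most $d$. If $T$ is not alternating, the rank is at most $\log|T|=O(\log^2d)$ by (F4). Let $T=\Alt(m)$, where we may assume $m\ge10$. If $d\ge\binom m2$, the rank is less than $m=O(\sqrt d)$ by (F5). Otherwise the subgroup is isomorphic to $\Alt(m-1)$ and has rank $2$.
\end{proof}

\section{Application}\label{sec:app}

\subsection{Deterministic queries versus uniform examples}

With a candidate set, many covered steps can be predicted and skipped. We use a variant of the halving method \cite{Littlestone} to ensure that every covered step which is not skipped gains $\Omega(\log N_i)$ bits.

\begin{proposition}\label{prop:prior}
Let $G$ be a finite group and let $\mu$ be a positive probability distribution on $\cH$. There is a deterministic algorithm that identifies each $H\in\cH$ with
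\[
O\left(\sqrt{\frac{N\beta}{\log(2N)}}+\lambda\sqrt N+\beta^2+\log^2|\cH|\right)
\]
queries, where $N=[G:H]$ and $\beta=\log(1/\mu(H))$.
\end{proposition}

\begin{proof}
We keep a set $\cF\subseteq\cH$ containing $H$, initially $\cH$. Let
\[
\varphi(g)=\mu(\{K\in\cF:g\in K\})/\mu(\cF).
\]
For $0<\theta\le1/3$, the procedure $\textsc{Predict}(\theta)$ has two stages. After each of its tests, delete from $\cF$ exactly the members that disagree with the outcome of that test.
\begin{enumerate}
\item[(a)] While some $g$ has $\theta\le\varphi(g)\le1-\theta$, test it.
\item[(b)] Fix $P=\{g:\varphi(g)>1-\theta\}$. Call a member of $\cF$ \emph{bad} if it does not contain $P$. While bad members remain, test an element of $P$ that lies outside at least half of them. If a test is negative, return to (a). When no bad member remains, output $P$.
\end{enumerate}

When $P$ is fixed, any $g,g'\in P$ satisfy $\varphi(gg')>1-2\theta\ge\theta$. Since (a) has ended, $gg'\in P$. Also $1\in P$, so $P$ is a subgroup. Each bad member therefore misses at least half of $P$. Averaging over $P$ shows that the element required in (b) exists. It also shows that the bad members initially carry less than a $2\theta$ fraction of $\mu(\cF)$. Positive tests in (b) delete only bad members. Consequently the output satisfies
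\begin{equation}\label{eq:predict}
P\le H,\qquad \varphi(g)<\frac{\theta}{1-2\theta}\le3\theta\quad\text{for all }g\notin P.
\end{equation}

Modify Algorithm~\ref{alg} as follows. Before step $i$, call $\textsc{Predict}(\theta_i)$ with $\theta_i=\frac13(2N_i)^{-1/4}$. If the previous step was skipped, keep the previous $P$ instead. If $G_i(P\cap G_{i+1})=G_{i+1}$, then the step is covered and $H_{i+1}=H_i(P\cap G_{i+1})$, so we \emph{skip} it without queries. Otherwise we execute it as before. If it turns out to be covered, we delete from $\cF$ the members that do not contain all the elements found. A skipped step changes neither $\cF$ nor the index, so \eqref{eq:predict} holds with $\theta=\theta_i$ before every step. The correctness proof is unchanged.

In an executed covered step, the elements found generate $T_i$ modulo $G_i$, so one of them lies outside $P$. By \eqref{eq:predict}, $\mu(\cF)$ is multiplied by at most $(2N_i)^{-1/4}$. We always have $\mu(\cF)\ge2^{-\beta}$. Hence, if $c_j$ now counts the executed covered steps of phase $j$,
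\[
\sum_jc_j\log(2n_j)\le4\beta.
\]
The ratios $x_j=N/n_j\ge1$ decrease geometrically, and $\log(2N)\le(1+\log x_j)\log(2n_j)$. Therefore $\sum_j\sqrt{n_j/\log(2n_j)}=O(\sqrt{N/\log(2N)})$. By \eqref{eq:phases}, the lookups cost $O(\sqrt{N\beta/\log(2N)}+\sqrt N+\beta)$. The non-Abelian jumps cost $O(\lambda\sqrt N)$, as before.

It remains to count the tests of \textsc{Predict}. Each test in (a) multiplies $\mu(\cF)$ by at most $1-\frac13(2N)^{-1/4}$. So there are $O(\beta N^{1/4})=O(\beta^2+\sqrt N)$ of them. A negative test in (b) multiplies $\mu(\cF)$ by at most $1/3$, so there are at most $\beta$ of these. The procedure is called at most $1+4\beta+\log N$ times. Hence (b) is entered $O(\beta+\log(2N))$ times, and each time it makes $O(\log(2|\cH|))$ tests. The product is $O(\beta^2+\log^2|\cH|+\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:derand}]
Write $\sS=\sS(G,\cH)$. Let $\cH_j$ consist of the candidates with index in $[2^j,2^{j+1})$, and put $\beta_j=\log|\cH_j|$ when it is nonempty. Give each member of $\cH_j$ a weight proportional to $1/((j+1)^2|\cH_j|)$. For $H\in\cH_j$ we then have $\beta\le\beta_j+2\log(j+1)+1$. With $n=2^j$, the bound of Proposition~\ref{prop:prior} becomes
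\[
O\bigl(\sqrt{n\beta_j/\log(2n)}+\lambda\sqrt N+\log^2|\cH|\bigr).
\]
Let $H^*$ be a candidate of largest index. Every other candidate has $n\le N\le N_*$, and Lemma~\ref{lem:sample} shows that its cost is within the claimed bound. If the algorithm exceeds the largest of these costs, stop it and output $H^*$.
\end{proof}

The next lemma is essentially the lower bound \eqref{eq:YL} of Ye and Li. We prove the form we need by counting.

\begin{lemma}\label{lem:sample}
We have $N_*\le3\sS^2$. If $n=2^j\le N_*$ and $\cH_j\ne\emptyset$, then $\sqrt{n\beta_j/\log(2n)}\le3\sS+\beta_j$.
\end{lemma}

\begin{proof}
Label the cosets by a uniformly random injection. The output of a learner is then a randomized function of the sampled points and their partition into cosets, and this function does not depend on $H$.

Take two candidates of index at least $N_*$, and use the same points for both. Except with probability $\sS^2/N_*$, both partitions consist of singletons. The two output distributions have total variation distance at least $1/3$, so $N_*\le3\sS^2$.

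If $\sS>n$, the second bound follows from $\sqrt{n\beta_j}\le n+\beta_j$. Let $\sS\le n$ and $H\in\cH_j$. The expected number of examples that repeat an earlier label is at most $\sS^2/(2n)$. With probability at least $5/6$ it is at most $u=3\sS^2/n$. So with probability at least $1/2$, there are at most $u$ repeats and the learner is correct.

A partition with at most $u$ repeats is specified by $\lfloor u\rfloor$ pairs of positions. For fixed points and coins, the last event therefore holds for at most $\sS^{2u}$ candidates. Hence $|\cH_j|\le2\sS^{2u}$, and $\beta_j\le1+6\sS^2(\log n)/n$. This gives $n\beta_j/\log(2n)\le n+6\sS^2\le9\sS^2$.
\end{proof}

\subsection{The decision version}

\begin{proof}[Proof of Theorem~\ref{thm:decision}]
Run Algorithm~\ref{alg}, and stop as soon as $H_{i+1}\ne1$. All earlier steps are jumps, so each phase makes at most two lookups. By \eqref{eq:phases} and Lemma~\ref{lem:jump}, the cost is $O(\lambda\sqrt N)$.

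For the second assertion, we change the steps at which $T_i$ is a non-Abelian alternating group. We have $H_i=1$, so $|G_i|=N_i$ and $H_{i+1}$ embeds in $T_i$. By Lemma~\ref{lem:pair}, write $G_i=B^{-1}A$ with $|A|,|B|\le2\sqrt{N_i}$. For $d=1,2,4,\dots$, lift the set of Lemma~\ref{lem:alt} to a set $X_d\subseteq G_{i+1}$, and query $(A\cup B)X_d$. Stop when two distinct points have the same label, or after the first round with $d\ge|T_i|$.

Suppose that $H_{i+1}\ne1$ and $d\ge N_{i+1}/N_i$. By \eqref{eq:index} and Lemma~\ref{lem:alt}, there are $x,y\in X_d$ with distinct images in $T_i$, and $z\in G_i$, such that $x^{-1}zy\in H$. Writing $z=b^{-1}a$ gives $f(bx)=f(ay)$ with $bx\ne ay$. So if no collision is found, then $H_{i+1}=1$ and $N_{i+1}/N_i=|T_i|$.

In both cases the last value of $d$ is less than $2N_{i+1}/N_i$, and the step costs $O(\sqrt{N_{i+1}})$. Steps with $T_i$ cyclic cost $O(\sqrt{N_i})$. The index at least doubles at every step except possibly the last, so the total is $O(\sqrt N)$.
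\end{proof}

\begin{lemma}\label{lem:alt}
For all $m\ge5$ and $d\ge1$ there is a set $X\subseteq\Alt(m)$ of size $O(\sqrt d)$ such that every nontrivial subgroup of index at most $d$ contains $x^{-1}y$ for some distinct $x,y\in X$.
\end{lemma}

\begin{proof}
Let $k\le m$ be least with $|\Alt(k)|>d$, and let $k=m$ if there is no such $k$. Every subgroup in question meets $\Alt(k)$ nontrivially, and $(k-1)!\le2d$. It therefore suffices to find $O(\sqrt{(k-1)!})$ elements of $\Alt(k)$ whose quotients include a nontrivial power of every $g\in\Alt(k)$ of prime order $p$. We may assume that $k$ is large.

Let $Y=\{1,\dots,24\}$. For $i,j\in Y$, the even permutations taking $i$ to $j$ form a coset of a point stabilizer. By Lemma~\ref{lem:pair}, a set of size $O(\sqrt{(k-1)!})$ has all elements of these $24^2$ cosets among its quotients. This handles $g$ if it fixes a point of $Y$ or has two points of $Y$ in one cycle. In the remaining case $g$ has $t\ge24$ cycles of length $p$, and $v=k-tp$ fixed points.

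We use the classical expression of $g$ as a product of two involutions. Pair up its $p$-cycles, and pair up its fixed points, leaving at most one of each unpaired. Index each cycle by $\mathbb Z_p$ so that $g$ adds $1$ to the index. Define a permutation $a$ as follows.
\begin{itemize}
\item For paired cycles $(x_i)$ and $(y_i)$, choose $s\in\mathbb Z_p$ and exchange $x_i$ with $y_{s-i}$ for all $i$.
\item Exchange paired fixed points, and fix an unpaired one.
\item On an unpaired cycle $(x_i)$, send $x_i$ to $x_{-i}$.
\end{itemize}
Then $a^2=1$ and $aga=g^{-1}$. Both $a$ and $ag$ belong to the set $I$ of involutions in $\Sym(k)$ with at most three fixed points.

The number of choices for $a$ is at least $\lfloor t/2\rfloor!\,p^{\lfloor t/2\rfloor}\,\lfloor v/2\rfloor!$. One of $v\ge k/2$, $t\ge\sqrt{k/2}$ and $p\ge\sqrt{k/2}$ holds, so this number is at least $(k/2)^6$ for large $k$. An element of $I$ lies in at most two of the pairs $(a,ag)$. Hence $\Omega(k^6)$ of these pairs are disjoint.

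A set of $u$ points has at most $\sqrt{u!}$ perfect matchings, so
\[
|I|\le\sum_{j\le3}\binom kj\sqrt{(k-j)!}\le3k^2\sqrt{(k-1)!}.
\]
Keep each element of $I$ independently with probability $k^{-2}$. With probability at least $2/3$, at most $9\sqrt{(k-1)!}$ elements are kept. For a fixed $g$, the probability that no pair $(a,ag)$ is kept is $\exp(-\Omega(k^2))=o(1/k!)$. So one choice of this size works for all remaining $g$.

Finally, multiply each odd element that was kept on the left by one fixed transposition. Since $g$ is even, $a$ and $ag$ have the same parity, and their quotient is still $g$. The resulting set lies in $\Alt(k)$.
\end{proof}

\subsection{Subgroups of bounded rank}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By Mann \cite{Mann}, there is an absolute constant $c$ such that a finite solvable group of rank at most $r$ has at most $n^{cr}$ maximal subgroups of index $n$. Put $k=\lceil cr\rceil+3$. Then $k$ uniform elements of a candidate generate it with probability at least $1-\sum_{n\ge2}n^{-3}>1/2$. Counting tuples in $G^k$ gives $|\cH|\le2N^k$. Apply Proposition~\ref{prop:prior} to the uniform distribution, for which $\beta=O(r\log(2N))$. The resulting bound also covers candidates of index $x\le N$, since $x/\log(2x)=O(N/\log(2N))$.
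\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $T=\Alt(N)$ and $t=\lfloor|T|^{r-1}/4\rfloor$. For large $N$, at least half of the $r$-tuples in $T$ generate $T$ \cite{Dixon}, and $|\mathrm{Aut}(T)|=2|T|$. By Hall's theorem \cite{Hall}, $T^t$ has rank at most $r$ whenever $t\,|\mathrm{Aut}(T)|$ does not exceed the number of generating $r$-tuples. So $G=T^t$ has rank at most $r$.

For $1\le i\le t$, the function $f_i(x)=x_i(N)$ hides a subgroup $K_i\cong\Alt(N-1)\times T^{t-1}$ of index $N$. The two direct factors have rank at most $r$ and no common nontrivial quotient. By Goursat's lemma, pairing their generators gives $r$ generators of $K_i$.

Take $\cH=\{K_1,\dots,K_t\}$. Once its coins are fixed, an algorithm with $q$ queries is correct on at most $N^q$ of the functions $f_i$. Success probability $2/3$ thus requires $N^q\ge2t/3$. Hence $q\ge((r-1)\log(N!/2)-O(1))/\log N=\Omega(rN)$.
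\end{proof}

The proof of the upper bound in \cite{YLsample} uses the assertion that a group of rank $r$ is generated by $r$ uniform elements with probability greater than $1/4$. This is true for $\mathbb Z_p^r$, which is the case needed for $\GSP$, but not for general finite groups.

\section{Conclusion}\label{sec:con}

Over every finite group, the hidden subgroup can be identified deterministically within the bound known for generalized Simon's problem, with composition length in place of dimension and an additive $O(\sqrt N\log N)$. Over solvable groups this additive term is $O(\sqrt N)$. There, deterministic queries also match uniform examples on every candidate set, up to a constant factor and an additive $O(\log^2|\cH|)$.

We do not know whether the factor $\lambda$ can be removed in general. For the decision version, the proof of Theorem~\ref{thm:decision} reduces this to proving Lemma~\ref{lem:alt} for the simple groups of Lie type, and we cannot settle even $\mathrm{PSL}_2(p)$. It is also open whether the term $\log^2|\cH|$ in Theorem~\ref{thm:derand} is needed, and for which descriptions of $G$ the query bounds can be matched in running time.

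\end{document}
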